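# On the complexity of inventory planning over factor-generated scenario trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the single-item, linear-cost stochastic inventory model of Huang and Ahmed when its $N$-node scenario tree is generated by a $k$-factor linear model with stagewise independent innovations and loadings. For fixed $k$, we compute an optimal first-stage production quantity in time $N^{k/(k+1)}$ times a polynomial in the length of the model. We show that this exponent is the best possible for every $k\ge1$, unless the satisfying assignments of general Boolean formulas can be counted exponentially faster than by enumeration. We also show that the first-stage decision is PSPACE-complete for AR(1) demand with any fixed nonzero rational coefficient $\rho>-1$, when the costs and the two-point innovation laws may vary with time. All results concern exact solution with data written in binary.

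## 1 Introduction

This paper asks how much of a scenario tree $\mathcal T$ an algorithm has to examine in order to solve the inventory planning problem

$$\begin{array}{lll}\min&\sum_{n\in\mathcal T}q_n(\alpha_nx_n+\beta_nI_n)\\ \text{s.t.}&I_{a(n)}+x_n=I_n+\delta_n&\forall\,n\in\mathcal T\\ &x_n,I_n\ge0&\forall\,n\in\mathcal T.\end{array}\tag{1}$$

Node $n$ has parent $a(n)$, probability $q_n$, demand $\delta_n$, production cost $\alpha_n$ and holding cost $\beta_n$. The root is node 1, and there is no initial stock. Huang and Ahmed [9] solve (1) in $\mathcal O(N^2)$ operations, where $N=|\mathcal T|$, and their dual algorithm needs $\mathcal O(N\log N\log\log N)$ on complete trees. Dynamic programming for convex piecewise linear functions on trees gives $\mathcal O(N\log N)$ in general [10].

For a tree given node by node, only logarithmic factors are left to gain. However, $N$ is exponential in the horizon, and a tree is often unfolded from a short model of demand, such as an autoregression or a forecast evolution model [6]. Moreover, only the first decision $x_1$ is implemented immediately. One may therefore hope to gain a power of $N$, or to remove the dependence on $N$ altogether.

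Earlier work does not determine how large the gain can be. Halman et al. [5] prove #P-hardness, and give an approximation scheme, for single-item problems with independent demands. PSPACE-hardness has been shown for games against nature [12], for compound options [2], and for multi-stage programs whose distributions depend on the decisions [4]. None of these results gives an exponent of $N$, or PSPACE-hardness for a model as restricted as (1).

We consider trees generated by $k$ linear factors, as defined in Section 2, and write $L$ for the bit length of the description. We prove the following.

1. For fixed $k$, an optimal $x_1$ can be computed in time $N^{k/(k+1)}L^{\mathcal O(1)}$ (Theorem 4.4).
2. For any $k\ge1$, lowering this exponent by $\epsilon$ would let us count the satisfying assignments of a Boolean formula $\varphi$ in $\nu$ variables in time $2^{(1-\epsilon)\nu}|\varphi|^{\mathcal O(1)}$ (Theorem 4.5). The hard instances have deterministic costs, and random factor loadings in the last stage only. One extra factor removes the random loadings (Corollary 4.6).
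3. For AR(1) demand with a fixed rational coefficient $\rho>-1$, $\rho\ne0$, the first-stage decision is PSPACE-complete. The hard instances have a binary tree, deterministic time-varying costs and time-varying innovation laws. For $\rho=0$, a #P oracle suffices (Theorem 4.7).

The second result does not assume the Exponential Time Hypothesis or its strong form, which recent preprints refute (see [11, 15]). Those refutations concern clauses of bounded width. We need only that counting is hard for arbitrary formulas. This follows from the hypothesis of Cygan et al. [3] on CNF formulas of unbounded width, and to our knowledge it remains open. The use of general formulas as a source of hardness comes from Abboud et al. [1].

## 2 Stochastic Programming Formulation

Let $\mathcal P(n)$ be the path from the root to $n$, and let $\mathcal T(n)$ be the subtree rooted at $n$. As in [9], put $d_n=\sum_{m\in\mathcal P(n)}\delta_m$ and eliminate the inventories. Up to a constant, (1) becomes

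$$\min\Big\{\sum_{n\in\mathcal T}q_n\gamma_nx_n:\ \sum_{m\in\mathcal P(n)}x_m\ge d_n,\ \ x_n\ge0\quad\forall\,n\in\mathcal T\Big\},\tag{2}$$

where $\gamma_n=\alpha_n+\sum_{m\in\mathcal T(n)}q_m\beta_m/q_n$. We assume that $\gamma_n>0$.

A **$k$-factor instance** has stages $t=0,\dots,T$. Stage $t$ has a $k\times k$ matrix $A_t$ and a finite list $\Omega_t$ of outcomes, with $|\Omega_0|=1$. An outcome $\omega$ specifies a probability $p_\omega>0$, an increment $\xi_\omega\in\mathbb Q^k$, a loading $u_\omega\in\mathbb Q^k$, an intercept $v_\omega$, and costs $\alpha_\omega,\beta_\omega$. All data are rational, and the outcomes of different stages are independent.

The nodes in stage $t$ are the sequences $(\omega_0,\dots,\omega_t)$. A node $n$ in stage $t$ with last outcome $\omega$ has factor vector and cumulative demand

$$s_n=A_ts_{a(n)}+\xi_\omega,\qquad d_n=u_\omega\cdot s_n+v_\omega,$$

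where $s_{a(1)}=0$. By independence, $\gamma_n$ depends only on $\omega$, and we write it as $\gamma_\omega$. Independent demands give a one-factor instance. AR($p$) demands give a $(p+1)$-factor instance, whose factors are the cumulative demand and the last $p$ demands.

For $\tau\ge0$ define, from the leaves upward,

$$h_n(\tau)=\sum_{m:\,a(m)=n}\frac{q_m}{q_n}\,g_m(\tau),\qquad g_n(\tau)=\begin{cases}\gamma_n&\text{if }d_n>\tau,\\ \min\{\gamma_n,h_n(\tau)\}&\text{otherwise.}\end{cases}\tag{3}$$

Thus $g_n(\tau)$ is the least expected cost of supplying the unit at level $\tau$, if that unit has not been produced before $n$. Let

$$b_n=\min\{\tau\ge0:\ \tau\ge d_n,\ h_n(\tau)\le\gamma_n\}.$$

The next lemma is the standard decomposition into level sets (cf. [7]).

**Lemma 2.1** *The cumulative production levels $y_n=\max_{m\in\mathcal P(n)}b_m$ define an optimal solution of (2). Moreover, let $\tau\ge\max\{0,d_1\}$. If $h_1(\tau)>\gamma_1$, every optimal solution has $x_1>\tau$. If $h_1(\tau)<\gamma_1$, every optimal solution has $x_1\le\tau$.*

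*Proof.* By induction, $g_n$ and $h_n$ are nonincreasing, right-continuous step functions. They jump only at values $d_m$ and vanish for large $\tau$. Hence $b_n\in\{0\}\cup\{d_m:m\in\mathcal T\}$. Also, $g_n(\tau)=\gamma_n$ if $b_n>\tau$, and $g_n(\tau)=h_n(\tau)$ otherwise.

Call a set of nodes a $\tau$-cover if it meets $\mathcal P(n)$ whenever $d_n>\tau$, and give node $n$ the cost $q_n\gamma_n$. Induction over subtrees shows that the cheapest $\tau$-cover costs $g_1(\tau)$. It is obtained by taking the first node with $b_n>\tau$ on each path. A $\tau$-cover that avoids the root costs at least $h_1(\tau)$.

Let $x$ be feasible, with cumulative levels $y_n$ and $y_{a(1)}=0$. Then $S_\tau=\{n:y_{a(n)}\le\tau<y_n\}$ is a $\tau$-cover, and the objective value is the integral of its cost over $\tau\ge0$. The stated levels are feasible and make every $S_\tau$ a cheapest cover, so they are optimal.

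It follows that in any optimal solution, $S_\tau$ is a cheapest cover for almost all $\tau$. The root lies in $S_\tau$ exactly when $\tau<x_1$. If either of the last two assertions failed, $S_{\tau'}$ would be more expensive than $g_1(\tau')$ for all $\tau'$ in some interval $[\tau,\tau+\eta)$. $\square$

In particular, $b_1$ is the smallest optimal value of $x_1$. The **first-stage problem** is to decide, for a given instance and rational $\tau$, whether $b_1>\tau$.

## 3 Algorithm and Constructions

This section describes the algorithm and the hard instances. The instances are obtained from an intermediate model of computation, which we call a shift program.

### The Algorithm

The algorithm is a form of the meet-in-the-middle method [8]. It enumerates the early stages and merges equivalent nodes in the late stages.

Fix $\tau$. For a node in stage $t$, the value $h_n(\tau)$ depends only on $t$ and on its factor vector $s$. Consider a descendant in stage $t'>t$ whose last outcome is $\omega$. Its cumulative demand has the form

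$$u_\omega^\top A_{t'}\cdots A_{t+1}\,s+e,$$

where $e$ depends on the outcomes after stage $t$ but not on $s$. Let $E_{t,\omega}$ be the sorted list of these numbers $e$. The **signature** $\sigma_t(s)$ records, for each outcome $\omega$ of a later stage, how many entries of $E_{t,\omega}$ give a demand above $\tau$. It is found by at most $L$ binary searches.

Let $U_t$ be the number of nodes in stage $t$, and let $r$ be the first stage with $U_r\ge U_T^{k/(k+1)}$. We build the lists only for $t\ge r$.

**Algorithm 1** Eval$(t,s)$

```
1: if t = T, return 0
2: if t ≥ r and a value is stored under the key (t, σ_t(s)), return it
3: set h = 0
4: for each ω in Ω_{t+1} do
5:     set s' = A_{t+1} s + ξ_ω and g = γ_ω
6:     if u_ω·s' + v_ω ≤ τ, set g = min{g, Eval(t+1, s')}
7:     set h = h + p_ω g
8: end for
9: if t ≥ r, store h under the key (t, σ_t(s))
10: return h
```

### The Shift Programs

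A **program** in dimension $k$ is a sequence of layers $(\Xi_\ell,\lambda_\ell)$, $\ell=1,\dots,J$. Here $\Xi_\ell$ is a nonempty list of *shifts* in $\mathbb Z^k$, with repetitions allowed. The *cap* $\lambda_\ell$ is a positive integer or $\infty$, and it is $\infty$ unless stated otherwise. The program defines functions on $\mathbb Z^k$ by

$$f_0(s)=|\{j:s_j=0\}|,\qquad f_\ell(s)=\min\Big\{\lambda_\ell,\ \sum_{\xi\in\Xi_\ell}f_{\ell-1}(s+\xi)\Big\}.\tag{4}$$

Its *output* is $f_J$ and its *value* is $f_J(0)$. Put $W_\ell=\prod_{i\le\ell}|\Xi_i|$ and $R_\ell=\sum_{i\le\ell}\max_{\xi\in\Xi_i}\|\xi\|_\infty$. We call $W=W_J$ the *width* and $R=R_J$ the *radius*. By induction,

$$0\le f_\ell\le kW_\ell,\qquad f_\ell(s)=0\ \text{ whenever }\min_j|s_j|>R_\ell.\tag{5}$$

The second property lets one layer compute several functions at distant addresses. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 3.1** *Take a program with output $f$, lists $\Lambda_0,\dots,\Lambda_{C-1}$ of shifts, a cap $\lambda$ and an integer $S\ge0$. One can append a layer with $\sum_c|\Lambda_c|$ shifts so that, for some integer $K$, the new output $f'$ satisfies*

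$$f'(s+cK\mathbf 1)=\min\Big\{\lambda,\sum_{\eta\in\Lambda_c}f(s+\eta)\Big\}\qquad\text{for }0\le c<C\text{ and }\|s\|_\infty\le S.$$

*Proof.* Let $K=R+S+1+\max\|\eta\|_\infty$, with the maximum taken over all the lists. Use the cap $\lambda$ and the shifts $\eta-c'K\mathbf 1$ for all $c'$ and all $\eta\in\Lambda_{c'}$. If $c'\ne c$, every coordinate of $s+\eta+(c-c')K\mathbf 1$ exceeds $R$ in absolute value. These terms vanish by (5). $\square$

A program with output $f$ **represents** a Boolean function $P$ with offset $o\ge0$ if we are given vectors $e_i,\eta^+,\eta^-\in\mathbb Z^k$ such that, for all Boolean $z$,

$$f\Big(\eta^++\sum_iz_ie_i\Big)=o+P(z),\qquad f\Big(\eta^-+\sum_iz_ie_i\Big)=o+1-P(z).$$

A program can only add and truncate. The next lemma shows that it can nevertheless keep track of both a function and its negation.

**Lemma 3.2** *Suppose that a program represents $P$ with offset $o$. By appending two layers, with 8 and 4 shifts, one can represent $\exists z_iP$ or $\forall z_iP$ with offset $4o+1$.*

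*Proof.* Let $P_0,P_1$ be the restrictions of $P$ to $z_i=0,1$. Apply Lemma 3.1 with $S=\sum_j\|e_j\|_\infty$, the cap $2o+1$, and the four lists below. The last column is the result at $s=\sum_{j\ne i}z_je_j$.

| $c$ | $\Lambda_c$ | $f'(s+cK\mathbf 1)$ |
|---|---|---|
| 0 | $\eta^+,\ \eta^++e_i$ | $2o+(P_0\vee P_1)$ |
| 1 | $\eta^+,\ \eta^-$ | $2o+1$ |
| 2 | $\eta^-,\ \eta^++e_i$ | $2o+(\neg P_0\vee P_1)$ |
| 3 | $\eta^-+e_i,\ \eta^-+e_i$ | $2o+\neg P_1$ |

Apply Lemma 3.1 again, without a cap, to the lists $(0,K\mathbf 1)$ and $(2K\mathbf 1,3K\mathbf 1)$. The first gives $4o+1+(P_0\vee P_1)$. The second gives $4o+1+\neg(P_0\vee P_1)$, because

$$(\neg P_0\vee P_1)+\neg P_1=1+(\neg P_0\wedge\neg P_1).$$

This represents $\exists z_iP$. Exchanging $\eta^+$ and $\eta^-$ negates the represented function, which gives the universal case. $\square$

**Lemma 3.3** *Fix $k\ge1$. In each case below, the program and the integer $o\ge0$ can be computed in polynomial time, and the last layer has no cap.*

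*(a) For a formula $\varphi$ over $\wedge,\vee,\neg$ in $\nu\le|\varphi|$ variables, there is a program in dimension $k$ of width at most $2^{\nu+\nu/k}|\varphi|^{\mathcal O(1)}$. Its value is $o$ plus the number of satisfying assignments.*

*(b) For a closed quantified Boolean formula, there is a program in dimension one with exactly two shifts per layer. Its value is $o+1$ if the formula is true, and $o$ otherwise.*

*Proof.* **Reading literals.** Let $\nu'=\lceil\nu/k\rceil$. Label the variables by distinct pairs $(j,i)$ with $1\le j\le k$ and $0\le i<\nu'$. Let $e_{j,i}$ be $4^i$ times the $j$th unit vector, and encode an assignment $z$ by $s(z)=\sum z_{j,i}e_{j,i}$.

Begin with the $\nu'$ layers $(0,-4^i\mathbf 1)$. Their output is

$$F(s)=|\{j:s_j\in Z\}|,$$

where $Z$ is the set of integers in $[0,4^{\nu'})$ whose base-four digits are all 0 or 1. These layers have width only $2^{\nu'}$, although they give access to all $\nu$ variables.

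To read a literal in the variable $(j,i)$, define a shift $\eta$ as follows. Its $j$th coordinate is $-4^i$ for the positive literal and $4^i$ for the negative literal. Its other coordinates are $-4^{\nu'}$. The other coordinates of $s(z)+\eta$ are then negative, and the $j$th lies in $Z$ exactly when the literal is true. Thus $F(s(z)+\eta)$ is the value of the literal.

**Evaluating the formula.** A formula can be rebalanced in polynomial time to depth $\mathcal O(\log|\varphi|)$ [13]. Move the negations to the leaves and duplicate subformulas as needed. This gives a complete binary formula of depth $\Delta=\mathcal O(\log|\varphi|)$ with alternating levels of $\vee$ and $\wedge$.

Let $P(z,z')$ be the value under $z$ of the literal at the leaf with address $z'\in\{0,1\}^\Delta$. Then $\varphi(z)$ is obtained from $P$ by quantifying the bits of $z'$ alternately.

Apply Lemma 3.1 with $2^{\Delta+1}$ lists, each containing one shift. For $c=\sum_{i=1}^\Delta2^iz'_i$, list $c$ reads the literal at leaf $z'$, and list $c+1$ reads its negation. The resulting program represents $P$ with offset zero: take $\eta^+=0$, $\eta^-=K\mathbf 1$, and the vector $2^iK\mathbf 1$ for $z_i'$. After $\Delta$ applications of Lemma 3.2, the program represents $\varphi$ with some offset $o'$.

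**Part (a).** Append a layer $(0,e_{j,i})$ for each variable, and then a layer with the single shift $\eta^+$. The value is $2^\nu o'+\sum_z\varphi(z)$. The width is $2^{\nu'}\cdot2^{\Delta+1}\cdot32^\Delta\cdot2^\nu$, which is within the stated bound.

**Part (b).** Take $k=1$, put the formula in prenex form, and represent its quantifier-free part as above. Eliminate the quantifiers by Lemma 3.2 and append the single shift $\eta^+$. The value is now as required.

It remains to rebuild this program, of radius $R$, with two shifts per layer. Suppose that its first $\ell-1$ layers have been replaced by a program of radius $\tilde R$ whose output $\tilde f$ equals $f_{\ell-1}$ on $|s|\le R-R_{\ell-1}$. Let $\Xi_\ell=(\xi_1,\dots,\xi_p)$ and $K=\tilde R+R+\sum_i|\xi_i|+1$. Append the layers

$$(-K,\xi_1),\ (0,K+\xi_2),\ \dots,\ (0,K+\xi_p),$$

with the cap $\lambda_\ell$ on the last one only. The new output is

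$$\min\Big\{\lambda_\ell,\ \sum_{I\subseteq\{1,\dots,p\}}\tilde f\Big(s+(|I|-1)K+\sum_{i\in I}\xi_i\Big)\Big\}.$$

For $|s|\le R-R_\ell$, the terms with $|I|\ne1$ vanish by (5), so the output equals $f_\ell(s)$. For $\ell=J$, this shows that the value is preserved.

There are polynomially many steps in either construction. Each multiplies the largest number in use by at most a polynomial factor, so all bit lengths are polynomial. $\square$

### The Factor Instance

Take a program in dimension $k$ whose last layer has no cap, and an integer $\theta\ge0$. We build an instance with $T=J+1$, identity matrices $A_t$, and $s_1=0$ at the root. Holding costs are zero, so $\gamma=\alpha$. The outcomes within each stage are equally likely.

- For $1\le\ell\le J$, the increments in stage $J-\ell+1$ are the shifts in $\Xi_\ell$.
- The cumulative demand is 1 throughout stages $0,\dots,J$.
- Stage $T$ has increment zero and $2k$ outcomes, with cumulative demands $R+2\pm s_j$ for $j=1,\dots,k$.
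- The cost is $2k$ in stages $J$ and $T$. In stage $J-\ell$, for $1\le\ell<J$, it is $k+\min\{\lambda_\ell,kW_\ell\}/W_\ell$. At the root it is $k+(\theta+\frac12)/W$.

Set $\tau=R+\frac32$. Every node has $\|s_n\|_\infty\le R$, so all $d_n$ are positive and all $\delta_n$ are nonnegative. The tree has at most $2k(J+2)W$ nodes.

### The Autoregressive Instance

Fix a rational $\rho>-1$ with $\rho\ne0$. Take a program in dimension one with layers $\Xi_\ell=(\xi_\ell^0,\xi_\ell^1)$ and no cap on the last layer, and an integer $\theta\ge0$. Put $T=3J+2$. In this construction, $\delta_t$ and $d_t$ denote the values in stage $t$ along a scenario. For an integer $D$ chosen below, let

$$\delta_0=D,\qquad\delta_t=\rho\,\delta_{t-1}+(1-\rho)D+\varepsilon_t,$$

with independent $\varepsilon_t$. Let $\psi_j=1+\rho+\dots+\rho^j$, which is positive. Then

$$d_t=(t+1)D+\sum_{i=1}^t\psi_{t-i}\,\varepsilon_i.$$

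For $i\le T-2$, the innovation $\varepsilon_i$ adds $\varepsilon_iw_i$ to $(d_{T-1},d_T)$, where $w_i=(\psi_{T-1-i},\psi_{T-i})$. Write $X=\sum_{i\le T-2}\varepsilon_iw_i$. We want $X$ to move along the direction $(1,-1)$. No single innovation can do this, so we use three.

**Blocks.** Block $\ell$ consists of the stages $i+1,i+2,i+3$, where $i=3(J-\ell)$. Direct calculation gives

$$\psi_{j+2}-(1+\rho)\psi_{j+1}+\rho\psi_j=0,\qquad\psi_j^2-\psi_{j-1}\psi_{j+1}=\rho^j\ne0.$$

The second identity says that consecutive vectors $w_i$ are linearly independent. Hence, with $(\kappa_1,\kappa_2,\kappa_3)=(1,-1-\rho,\rho)$ and suitable rationals $\mu_{\ell,j}$,

$$\sum_{j=1}^3\kappa_jw_{i+j}=0,\qquad\sum_{j=1}^3\mu_{\ell,j}w_{i+j}=(1,-1).\tag{6}$$

Stage $i+j$ tosses its own fair coin $\zeta\in\{0,1\}$ and sets

$$\varepsilon_{i+j}=\mu_{\ell,j}\,\xi_\ell^\zeta+K_\ell\kappa_j\zeta.$$

We call the two summands the $\mu$-term and the $K$-term. Finally, $\varepsilon_{T-1}$ is $0$ or $D$ with equal probability, and $\varepsilon_T=0$.

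**Scales.** Choose the integers $K_1,\dots,K_J$ in this order. Use the triangle inequality to bound the contribution to $\|X\|_\infty$ of all $\mu$-terms together with the $K$-terms of blocks $1,\dots,\ell-1$. Take $K_\ell$ so that every entry of $K_\ell|\kappa_j|w_{i+j}$, for $j=1,2,3$, exceeds this bound by more than one.

Next, bound in the same way the absolute effect of $\varepsilon_1,\dots,\varepsilon_{T-2}$ on every $\delta_t$ and $d_t$. Take $D$ so that $\min\{1,1+\rho\}D$ exceeds this bound by more than one. All demands are then positive. Each of these $J+1$ choices adds polynomially many bits. Set $\tau=(T+1)D-\frac12$.

**Costs.** Holding costs are zero. Starting from $C_0=2$ and $C_0^+=3$, define

$$C_\ell=\frac{2C_{\ell-1}+3C_{\ell-1}^++3}{8},\qquad\gamma^{(\ell)}=\min\{4,\ C_\ell+8^{-\ell}\lambda_\ell\},\qquad C_\ell^+=\min\{\gamma^{(\ell)},C_{\ell-1}^+\}.$$

All these numbers are at least 1. The cost in stage $3(J-\ell)$ is $\gamma^{(\ell)}$ for $1\le\ell<J$. The root cost is $C_J+8^{-J}(\theta+\frac12)$, the cost in stage $T$ is 2, and all other costs are 4.

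## 4 Validity and complexity

### Proof of Validity

**Lemma 4.1** *For a node $n$ in stage $t$, Eval$(t,s_n)$ returns $h_n(\tau)$. If a node in stage $t$ has $M_t$ proper descendants, then $\sigma_t$ takes at most $(M_t+1)^k$ values.*

*Proof.* The lists are sorted, so the signature determines which proper descendants have cumulative demand above $\tau$. This is the only way in which $s$ enters the computation of $h_n(\tau)$ by (3). Stored values are therefore correct, and the rest of Algorithm 1 is (3) itself.

For the count, choose one point for each signature. Raise $\tau$ slightly, so that no signature of a chosen point changes and no demand at a chosen point equals $\tau$. The points now lie in distinct cells of an arrangement of at most $M_t$ hyperplanes in $\mathbb R^k$. There are at most $\sum_{i=0}^k\binom{M_t}{i}\le(M_t+1)^k$ such cells. $\square$

**Lemma 4.2** *In the factor instance, $h_1(\tau)-\gamma_1=(f_J(0)-\theta-\frac12)/W$.*

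*Proof.* A last-stage demand $R+2\pm s_j$ exceeds $\tau$ exactly when $\pm s_j\ge0$. A node in stage $J$ with factor vector $s$ therefore has

$$h_n(\tau)=\sum_{j=1}^k\big([s_j\ge0]+[s_j\le0]\big)=k+f_0(s),$$

where brackets denote indicators. This is at most $2k$, so it also equals $g_n(\tau)$. No cumulative demand before stage $T$ exceeds $\tau$.

Suppose that $g_m(\tau)=k+f_{\ell-1}(s_m)/W_{\ell-1}$ throughout stage $J-\ell+1$. A node $n$ in stage $J-\ell$ then has

$$h_n(\tau)=k+\frac1{W_\ell}\sum_{\xi\in\Xi_\ell}f_{\ell-1}(s_n+\xi).$$

The sum is at most $kW_\ell$ by (5). For $\ell<J$, taking the minimum with the stage cost gives $g_n(\tau)=k+f_\ell(s_n)/W_\ell$. For $\ell=J$, we obtain $h_1(\tau)=k+f_J(0)/W$. $\square$

**Lemma 4.3** *In the autoregressive instance, $h_1(\tau)-\gamma_1=8^{-J}(f_J(0)-\theta-\frac12)$.*

*Proof.* By the choice of $D$, no cumulative demand up to stage $T-2$ exceeds $\tau$. Consider a node in stage $T-2$ and its two children.

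- If $\varepsilon_{T-1}=0$, then $d_{T-1}<\tau$, and $d_T>\tau$ exactly when $X_2>-\frac12$. This child has $g=2[X_2>-\frac12]$.
- If $\varepsilon_{T-1}=D$, then $d_T>\tau$, and $d_{T-1}>\tau$ exactly when $X_1>-\frac12$. This child has $g=2+2[X_1>-\frac12]$.

Hence, in stage $T-2$,

$$g_n(\tau)=h_n(\tau)=1+[X_1>-\tfrac12]+[X_2>-\tfrac12].\tag{7}$$

It follows that $h_n(\tau)\le3$ up to stage $T-2$, so a cost of 4 in these stages never attains the minimum in (3).

Now consider the coins of block $\ell$. If all three equal $\zeta$, then by (6) the $K$-terms cancel and the block adds $\xi_\ell^\zeta(1,-1)$ to $X$. Otherwise one coin, say the $j$th, differs from the other two, and by (6) the $K$-terms add $\pm K_\ell\kappa_jw_{i+j}$. The two entries of this vector have the same sign, and complementing all three coins reverses it. Thus three of the six disagreeing patterns are positive and three are negative.

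Call a node in stage $3(J-\ell)$ *regular* if the coins agreed in every block so far. Let $s$ then be the sum of the selected shifts. Otherwise call the node *high* or *low*, according as its first disagreeing block is positive or negative. We claim that, for $0\le\ell<J$,

$$g_n(\tau)=\begin{cases}C_\ell+8^{-\ell}f_\ell(s)&\text{if $n$ is regular,}\\ C_\ell^+&\text{if $n$ is high,}\\ 1&\text{if $n$ is low.}\end{cases}\tag{8}$$

Let $\ell=0$. A regular node has $X=(s,-s)$ with $s$ an integer, so (7) equals $2+f_0(s)$. At any other node, the $K$-terms before the first disagreeing block cancel. By the choice of the scales, that block's $K$-terms outweigh all remaining terms by more than one. Thus (7) equals 3 at a high node and 1 at a low node.

Now let $\ell\ge1$. Descendants of high nodes are high, and descendants of low nodes are low. This gives the last two cases of (8), since $\gamma^{(\ell)}\ge1$. Three stages below a regular node there are two regular, three high and three low nodes. Hence

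$$h_n(\tau)=\frac{2C_{\ell-1}+3C^+_{\ell-1}+3}{8}+8^{-\ell}\sum_{\xi\in\Xi_\ell}f_{\ell-1}(s+\xi).$$

The first term is $C_\ell$. For $\ell<J$, taking the minimum with $\gamma^{(\ell)}$ gives (8). For $\ell=J$, we obtain $h_1(\tau)=C_J+8^{-J}f_J(0)$. $\square$

### Complexity

Running times count bit operations on a random access machine. The degrees of the polynomials may depend on $k$.

**Theorem 4.4** *Fix $k\ge1$. For a $k$-factor instance, the smallest optimal $x_1$ can be computed in time $N^{k/(k+1)}L^{\mathcal O(1)}$. The same bound holds for the production at any specified node in the solution of Lemma 2.1.*

*Proof.* All demands, and all values in (3), have a common denominator and a bit length polynomial in $L$. Each $b_n$ is zero or a cumulative demand. It can therefore be found by binary search on $\tau$, with polynomially many evaluations of $h_n(\tau)$. The production at $n$ is determined by the at most $T+1$ numbers $b_m$ with $m\in\mathcal P(n)$. It suffices to bound one evaluation.

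By the choice of $r$, we have $U_r\le L\,U_T^{k/(k+1)}$. This bounds the number of calls in each stage up to $r$. For $t\ge r$,

$$M_t\le T\,U_T/U_t\le T\,U_T^{1/(k+1)}.$$

Since $k\ge1$, the lists can be generated and sorted within the stated time.

By Lemma 4.1, at most $(T+1)^kU_T^{k/(k+1)}$ calls in a stage $t\ge r$ get past line 2. Each makes at most $L$ further calls. If the stored values are kept in a balanced search tree, the work within each call is polynomial in $L$. Finally, $U_T\le N$ and $T\le L$. $\square$

**Theorem 4.5** *Fix $k\ge1$ and $0<\epsilon<k/(k+1)$. Suppose that, for $k$-factor instances, some algorithm computes an optimal $x_1$, or the optimal value of (2), in time $N^{k/(k+1)-\epsilon}L^{\mathcal O(1)}$. Then the satisfying assignments of any Boolean formula $\varphi$ in $\nu$ variables can be counted in time $2^{(1-\epsilon)\nu}|\varphi|^{\mathcal O(1)}$.*

*It is enough that the algorithm handles instances with nonnegative demands, deterministic costs and equally likely scenarios, whose loadings are random only in the last stage.*

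*Proof.* Take the program of Lemma 3.3(a) and its factor instance. Then $L=|\varphi|^{\mathcal O(1)}$ and $N\le2^{\nu(k+1)/k}|\varphi|^{\mathcal O(1)}$, so the assumed algorithm runs in time $2^{(1-\epsilon)\nu}|\varphi|^{\mathcal O(1)}$.

By Lemmas 2.1 and 4.2, every optimal solution has $x_1>\tau$ if $f_J(0)>\theta$, and $x_1\le\tau$ otherwise. Binary search on $\theta\in[o,o+2^\nu]$ finds $f_J(0)$ with $\mathcal O(\nu)$ calls, and hence the number of satisfying assignments.

Suppose instead that the algorithm returns the optimal value. Call it twice, with root costs $k+(\theta+\frac13)/W$ and $k+(\theta+\frac23)/W$. The optimal value is a concave function of the root cost, and each optimal $x_1$ is a supergradient. The difference quotient therefore lies between optimal values of $x_1$ for the two instances. Both exceed $\tau$ if $f_J(0)>\theta$, and neither does otherwise. Comparing the quotient with $\tau$ thus answers the same question. $\square$

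**Corollary 4.6** *The conclusion of Theorem 4.5 also follows from an algorithm with the same running time for $(k+1)$-factor instances in which demands are nonnegative and only the increments are random.*

*Proof.* Replace the last stage of the factor instance by stages $J+i$, $i=1,\dots,2k$. The extra factor $\sigma$ is zero until stage $J+1$, where it is drawn uniformly from $\{1,\dots,2k\}$. No factor changes afterwards. Let $\chi_1,\dots,\chi_{2k}$ list the linear forms $\pm s_j$, and put $E=2R+2$. Give stage $J+i$ the cost $2k(2k+1-i)$ and the cumulative demand $E(i+\sigma)+\chi_i(s)$, which increases with $i$. Set $\tau=(2k+1)E-\frac12$.

The demand is below $\tau$ for $i<2k+1-\sigma$ and above $\tau$ for $i>2k+1-\sigma$. For $i=2k+1-\sigma$, it exceeds $\tau$ exactly when $\chi_i(s)\ge0$. The costs decrease with $i$, so a node in stage $J+1$ has

$$g_n(\tau)=2k\big(\sigma-1+[\chi_{2k+1-\sigma}(s)\ge0]\big).$$

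Averaging over $\sigma$ gives $h_n(\tau)=2k^2+f_0(s)$ in stage $J$. Add $2k^2-k$ to the costs in stages $0,\dots,J$. The proofs of Lemma 4.2 and Theorem 4.5 now apply with $2k^2$ in place of the additive constant $k$, and $N$ has grown by a factor $\mathcal O(k)$. $\square$

**Theorem 4.7** *Fix a rational $\rho>-1$. Consider instances with deterministic, time-varying costs and positive demands $\delta_t=\rho\delta_{t-1}+\varepsilon'_t$. The innovations $\varepsilon'_t$ are independent and finitely supported, but need not be identically distributed.*

*(a) If $\rho\ne0$, the first-stage problem is PSPACE-complete, even if each innovation is determined by one fair coin.*

*(b) If $\rho=0$, the smallest optimal $x_1$ can be computed in polynomial time with a #P oracle.*

*Proof.* (a) Depth-first evaluation of (3) uses polynomial space, so the problem is in PSPACE. Deciding the truth of a quantified Boolean formula is PSPACE-complete [14]. Apply Lemma 3.3(b), and build the autoregressive instance with $\theta=o$. By Lemmas 2.1 and 4.3, $b_1>\tau$ exactly when the formula is true.

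(b) With independent demands, a node in stage $t$ has $h_n(\tau)=H_t(\tau-d_n)$ for $\tau\ge d_n$, where the function $H_t$ depends only on $t$. Hence $b_n=d_n+B_t$ for a number $B_t$ that depends only on $t$. We compute $B_T,\dots,B_0$ in this order.

By the proof of Lemma 2.1, $H_t(I)$ is the expected cost $\gamma$ of the first stage $t'>t$ with

$$\delta_{t+1}+\dots+\delta_{t'}+B_{t'}>I,$$

where the cost is zero if there is no such stage. Once the later $B_{t'}$ are known, this is a sum over scenarios of nonnegative rationals, each computable in polynomial time. After clearing a common denominator, it is a #P function. Binary search on $I$ then gives $B_t$. $\square$

## 5 Summary of the Bounds

Table 1 collects the results for the first-stage decision. Its lower exponents assume that, for every $\epsilon>0$, satisfying assignments of Boolean formulas cannot be counted in time $2^{(1-\epsilon)\nu}|\varphi|^{\mathcal O(1)}$.

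| Model generating the tree | Exponent of $N$ attained | Limit on improvement |
|---|---|---|
| $k\ge1$ factors | $k/(k+1)$ | exponent at least $k/(k+1)$ |
| $k\ge2$ factors, only increments random | $k/(k+1)$ | exponent at least $(k-1)/k$ |
| AR(1) demand, $\rho>-1$, $\rho\ne0$ | $2/3$ | PSPACE-complete |

Table 1: Bounds up to polynomial factors in $L$

Under this assumption, a fixed number of factors saves a power of $N$ over the algorithms of [9], but no single exponent below one works for all $k$. We have not determined the exact exponent in the last two rows, or the exponent for computing the optimal value. The reductions use exponentially small cost differences, so they do not rule out efficient approximation.

## References

[1] A. Abboud, T.D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. In *Proceedings of STOC*, 2016.

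[2] M. Braverman and K. Pasricha. The computational hardness of pricing compound options. In *Proceedings of ITCS*, 2014.

[3] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

[4] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[5] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34(3):674–685, 2009.

[6] D.C. Heath and P.L. Jackson. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Transactions*, 26(3):17–30, 1994.

[7] D.S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48(4):686–701, 2001.

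[8] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292, 1974.

[9] K. Huang and S. Ahmed. On a stochastic programming model for inventory planning. Manuscript, Georgia Institute of Technology, 2004.

[10] V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9(2):605–636, 2016.

[11] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[12] C.H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31(2):288–301, 1985.

[13] P.M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proceedings of the Fourth Hawaii Symposium on System Sciences*, pages 525–527, 1971.

[14] L.J. Stockmeyer and A.R. Meyer. Word problems requiring exponential time. In *Proceedings of STOC*, pages 1–9, 1973.

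[15] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
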